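# Limits of Cost and Radius Tuning in Wasserstein-Robust Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Nietert and Kuhn (2026) showed that Wasserstein distributionally robust optimization (DRO) can miss the minimax regret of linear regression with $q$ features and $q$ responses by a factor of order $\sqrt q$. Their bound concerns one ambiguity set: the Euclidean ball whose radius equals the true perturbation size. We determine how much of this gap tuning can close. Inflating the radius by $q^{1/6}$ reduces the factor to $q^{1/3}$. No norm on the features, Wasserstein order, or radius does better, even if the radius is chosen with knowledge of the target law. If the transport cost is itself selected from the data using $B$ bits, with $q^{2/3}\le B\le q^2$, the optimal factor is of order $(q^2/B)^{1/4}$. Minimax regret therefore requires about as many bits for the cost as the predictor has entries. The lower bounds cover all feature displacement costs that grow at least quadratically along rays, and an example shows that this condition cannot be dropped.

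## 1 Introduction

A user of Wasserstein DRO chooses a norm, an order, and a radius. The radius is usually tuned, and the transport cost is sometimes learned. Nietert and Kuhn (2026), henceforth NK, proved that one natural choice has suboptimal regret in multivariate regression. They left the effect of the radius, visible in their experiments, for further study. We ask:

> *Can a better ambiguity set make Wasserstein DRO regret-optimal, and how strongly must that set depend on the data?*

We work in NK's model. For a law $P$ of $(X,Y)\in\mathbb R^p\times\mathbb R^m$ with finite second moments and a matrix $A\in\mathbb R^{m\times p}$, risk and regret are
$$L(A,P)=\mathbb E_P\|AX-Y\|^2,\qquad R(A,P)=L(A,P)-\inf_{A'}L(A',P).$$
Let $\mathcal B_\varepsilon(P)$ be the ball of radius $\varepsilon$ in the Euclidean 2-Wasserstein distance $\mathsf W_2$. An estimator $\hat A$ sees a source law and is scored on a nearby target law. Its worst-case robust regret over a class $\mathcal G$ is
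$$R_\varepsilon(\hat A,\mathcal G)=\sup_{P\in\mathcal G}\ \sup_{Q\in\mathcal B_\varepsilon(P)}\max\{R(\hat A[P],Q),\,R(\hat A[Q],P)\}.$$
When the feature second moment $\Sigma_X^P$ is invertible, let $A_P$ be the risk minimizer and $\Sigma_E^P$ the second moment of its residual. The class $\mathcal G(\kappa)$ consists of those laws whose condition number
$$\kappa_P=1+\lambda_{\max}\big(A_PA_P^\top+\Sigma_E^P/\lambda_{\min}(\Sigma_X^P)\big)$$
is at most $\kappa$. Throughout, $q=\min\{p,m\}$.

NK show that the minimax regret over $\mathcal G(\kappa)$ has order $\kappa\varepsilon^2$. It is attained by minimax regret optimization (MRO) and by spectral-norm regularization (SNR). For $\kappa\ge2$, DRO over $\mathcal B_\varepsilon$ loses a factor $\sqrt q+\sqrt{m/\kappa}$.

**Transport costs.** A *cost* is a Borel function $c:\mathbb R^p\to[0,\infty]$ with $c(0)=0$. A square-integrable displacement $\Delta$, coupled arbitrarily with the data, is *feasible* if $\mathbb E\,c(\Delta)\le1$. Set
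$$J_c(A,P)=\sup_{\Delta\text{ feasible}}\mathbb E\|A(X+\Delta)-Y\|^2,\qquad \mathsf{DRO}_c[P]\in\arg\min_AJ_c(A,P).$$
All our bounds hold for every choice of minimizer. We call $c$ *admissible* if
$$c(t\delta)\le t^2c(\delta)\qquad\text{for all }\delta\text{ and }0<t\le1.\tag{1}$$
No convexity or symmetry is required.

For any norm $|\cdot|$, order $k\in[2,\infty]$ and radius $\rho\in[0,\infty]$, the Wasserstein cost $(|\delta|/\rho)^k$ is admissible, with the usual conventions at the endpoints. The case $k=\infty$ is adversarial training. Orders $k<2$ with positive radius force the output $A=0$, as does the admissible cost $c=0$. Lemma 2.5 adds Euclidean transport of the responses, which covers NK's estimator.

**Tuning.** A *menu of size $N$* consists of $N$ families $(c_{i,\rho})_{\rho\in[0,\infty]}$ of admissible costs, each pointwise nonincreasing in $\rho$. It may depend on $p,m,\kappa,\varepsilon$. After seeing the source, a selection rule picks $(i,\rho)$, possibly at random, and runs DRO with that cost. Thus the radius is free, and the shape of the cost carries $\log_2N$ bits. Let $R^\star_{\varepsilon,N}(\kappa)$ be the infimum, over menus and rules, of the worst-case expected robust regret on $\mathcal G(\kappa)$.

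**Main rates.** For $\kappa\ge2$ and $p\lesssim m$, we prove
$$R^\star_{\varepsilon,N}(\kappa)\asymp\max\{1,\alpha(q,N)\}\,\kappa\varepsilon^2,\qquad \alpha(q,N):=\min\Big\{q^{1/3},\Big(\frac{q^2}{\log N}\Big)^{1/4}\Big\},$$
where $\alpha(q,1)=q^{1/3}$. The lower bound holds for all $p,m$, and so does the upper bound when $\log N\le q^{2/3}$. The lower bound comes from a single Gaussian instance on which every cost in the menu fails at every radius.

| Estimator | Regret $/\,\kappa\varepsilon^2$ | Reference |
|---|---|---|
| Euclidean DRO, radius $\varepsilon$ | $q^{1/2}$ | NK |
| DRO, best norm and order, tuned radius | $q^{1/3}$ | Theorems 2.1, 3.1 |
| DRO, cost selected with $B\in[q^{2/3},q^2]$ bits | $(q^2/B)^{1/4}$ | Theorems 2.1, 3.2 |
| MRO and SNR | $1$ | NK |

*Table 1: Worst-case rates up to absolute constants, for $p=m=q$ and $\kappa\ge2$.*

### 1.1 Related Work

The closest result is NK's lower bound. We borrow their idea of contracting a feature while many noisy responses occupy the DRO adversary. Their analysis uses rotational symmetry to solve the DRO problem explicitly. A general cost has no symmetry, so we contract random directions and compare optimal values.

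Agarwal and Zhang (2022) explain how unequal irreducible risks separate DRO from MRO. Chao and Dobriban (2023) study minimax estimation under Wasserstein contamination. Stefansson et al. (2026) bound the sampling error of scalar-response DRO for orders $k\in[2,\infty]$. Blanchet et al. (2017) and Ohnemus et al. (2025) give methods for learning the transport cost. These works do not give regret lower bounds that hold across costs and radii. Li et al. (2022) obtain Tikhonov regularization by imposing martingale constraints on the adversary, and Section 4 achieves a similar effect through the cost alone.

Our proofs adapt three classical Gaussian arguments: the Maurey–Pisier rotation (Pisier, 1986), the comparison behind Chevet's inequality, and the shift argument behind the dual Sudakov inequality (see Ledoux and Talagrand, 1991, Chapter 3).

### 1.2 Preliminaries

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Unsubscripted norms are Euclidean for vectors and operator norms for matrices. For random vectors, $\|\cdot\|_{L^2}$ and $\langle\cdot,\cdot\rangle_{L^2}$ are the $L^2$ norm and inner product.

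**Regret stability.** We use NK's Lemma 3.1: for $P\in\mathcal G(\kappa)$ and any $Q$,
$$R(A_P,Q)\le4\kappa\,\mathsf W_2(P,Q)^2.\tag{2}$$
Let $Q\in\mathcal B_\varepsilon(P)$. By (2), $\sqrt{R(A,Q)}$ is within $2\sqrt\kappa\,\varepsilon$ of $\|(A-A_P)X\|_{L^2(Q)}$. Let the source–target pair $(P_{\rm s},P_{\rm t})$ be $(P,Q)$ or $(Q,P)$. Let $\Omega$ be the second moment of the feature displacement in an optimal coupling, so that $\operatorname{tr}\Omega\le\varepsilon^2$. The triangle inequality gives, for all $A$,
$$R(A,P_{\rm t})\lesssim R(A,P_{\rm s})+\|(A-A_P)\Omega^{1/2}\|_F^2+\kappa\varepsilon^2.\tag{3}$$
Since $\|A_P\|^2\le\kappa$, we may also replace $A-A_P$ by $A$ in (3).

## 2 A Lower Bound for Every Cost and Radius

**Theorem 2.1 (Simultaneous lower bound).** *There is an absolute constant $C_0$ with the following property. Let $\varepsilon>0$ and $\kappa>1$, and fix a menu of size $N$ with $\alpha(q,N)\ge C_0$. Then there are centered Gaussian laws $P\in\mathcal G(\kappa)$ and $\tilde P\in\mathcal B_\varepsilon(P)$ such that*
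$$R(\mathsf{DRO}_c[\tilde P],P)\gtrsim\alpha(q,N)\,(\kappa-1)\,\varepsilon^2\qquad\text{for every cost }c=c_{i,\rho}\text{ in the menu}.$$

The proof sorts costs by their effect on a base problem. A cost that raises the base value substantially must bias the estimator. Any other cost fails to penalize large coefficients in random directions.

**Parameters.** Let $n=\lfloor q/2\rfloor$, and let $j$ be the least positive integer with $j^{4/3}n^{2/3}\ge\log N$. With $K\ge4$ the absolute constant of Lemma 2.2, put
$$a=(n/j)^{1/3},\qquad \Lambda=n/a,\qquad b=\Lambda/K.$$
Then $a\asymp\alpha(q,N)$, $n=a^3j$, $\Lambda=a^2j$, and $j\Lambda\ge\log N$. By the choice of $C_0$, we may assume that $a$ exceeds any required absolute constant. In particular, $n+j\le m$.

**Base problem.** Let $B=(I_n\ \ 0)\in\mathbb R^{n\times p}$. Let $P_0$ be the law of $(X,BX+E)$, where $X\in\mathbb R^p$ and $E\in\mathbb R^n$ are independent standard Gaussians. The function $J_c(\cdot,P_0)$ is lower semicontinuous, coercive, and finite at $0$. Fix a minimizer $A_c$, with value $v_c\ge n$ and residual covariance
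$$\Sigma_c=I+(A_c-B)(A_c-B)^\top.$$
The *price* of appending rows $W\in\mathbb R^{j\times p}$ to $A_c$ is
$$f_c(W)=\sup_{\Delta\text{ feasible}}\mathbb E\big[\|r+A_c\Delta\|^2+\|W\Delta\|^2\big]-v_c,\qquad r\sim\mathcal N(0,\Sigma_c).$$
Let $G\in\mathbb R^{n\times j}$ have independent standard Gaussian entries, and set $U=G^\top B/(2\sqrt\Lambda)$.

**Lemma 2.2 (Random rows are cheap).** *For a sufficiently large absolute constant $K$, the following holds. If $c$ is admissible and $v_c\le n+b$, then with probability at least $1-e^{-2j\Lambda}$ there is a matrix $W$ with*
$$f_c(W)\le j,\qquad\|W-U\|_F\le2\sqrt j.\tag{4}$$

This is the main technical step and the only use of (1). It is proved in Appendix A.2.

**Hard instance.** Suppose that $\sigma_{\min}(G)\ge\sqrt n/2$. Define
$$V=U^\top(UU^\top)^{-1/2},\qquad S=20\,(UU^\top)^{-1/2},\qquad T=I-VV^\top+VSV^\top.$$
Then $V$ has orthonormal columns, $\|S\|\le80/\sqrt a\le1/2$, and $UT=20V^\top$. With a further independent standard Gaussian $E_0\in\mathbb R^j$, let
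$$Y=\big(5V^\top X+5E_0,\ BTX+E\big),\qquad P=\operatorname{law}(X,Y),\qquad\tilde P=\operatorname{law}(TX,Y).$$
The row blocks of $A_P$ are $5V^\top$ and $BT$. Hence
$$\|A_P\|^2\le26,\qquad\kappa_P\le52,\qquad\mathsf W_2(P,\tilde P)^2\le\|I-T\|_F^2\le j.$$
If $m>n+j$, pad $Y$ with zeros. Zeroing the corresponding rows of a predictor increases neither its DRO objective nor its regret, so we ignore these coordinates.

The next two lemmas hold for every cost. They are proved in Appendices A.3 and A.4.

**Lemma 2.3 (Value comparison).** *For every $A$, with $A_0$ denoting its first $j$ rows,*
$$J_c(A,\tilde P)\ge v_c+23j+\|A_0VS-5I\|_F^2.\tag{5}$$
*If some $W$ satisfies (4), then $\min_AJ_c(A,\tilde P)\le v_c+28j$.*

**Lemma 2.4 (A large value forces bias).** *Every minimizer $\hat A$ of $J_c(\cdot,\tilde P)$ satisfies*
$$J_c(\hat A,\tilde P)\le n+25j+8\sqrt{(n+25j)\,R(\hat A,\tilde P)}.$$

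*Proof of Theorem 2.1.* We first treat $\varepsilon^2=j$ and $\kappa=52$.

**Choose one instance for all radii.** Fix a family $i$ and an integer $\ell\in[0,b]$. Consider the radii $\rho$ whose cost $c=c_{i,\rho}$ has $v_c\le n+b$ and $\lfloor v_c-n\rfloor=\ell$. For each of them, Lemmas 2.2 and 2.3 show that the event
$$\sigma_{\min}(G)\ge\sqrt n/2\quad\text{and}\quad\min_AJ_c(A,\tilde P)>n+\ell+1+28j$$
has outer probability at most $e^{-2j\Lambda}$. These events increase with $\rho$. Their union is therefore a union along a nondecreasing sequence of radii, and it obeys the same bound.

Also, $\sigma_{\min}(G)<\sqrt n/2$ has probability at most $e^{-n/32}$, by (G3) in Appendix A.1. Summing over $i$ and $\ell$, the total failure probability is at most
$$e^{-n/32}+N(b+1)e^{-2j\Lambda}\le e^{-n/32}+(\Lambda+1)e^{-\Lambda}<1.$$
We can thus fix $G$ so that the instance is defined and
$$\min_AJ_c(A,\tilde P)\le v_c+29j\quad\text{for every menu cost with }v_c\le n+b.\tag{6}$$
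Let $c$ be any menu cost and let $\hat A=\mathsf{DRO}_c[\tilde P]$. Note that $R(\hat A,P)=\|\hat A-A_P\|_F^2$.

**Case $v_c\le n+b$.** By (5) and (6), $\|\hat A_0VS-5I\|_F^2\le6j$. Hence $\|\hat A_0VS\|_F\ge\frac52\sqrt j$, and
$$\sqrt{R(\hat A,P)}\ge\|\hat A_0V-5I\|_F\ge\frac{\sqrt{ja}}{32}-5\sqrt j.$$

**Case $v_c>n+b$.** By (5) and Lemma 2.4,
$$8\sqrt{(n+25j)R(\hat A,\tilde P)}\ge b-2j\ge b/2.$$
Hence $\sqrt{R(\hat A,\tilde P)}\ge b/(32\sqrt n)=\sqrt{ja}/(32K)$. On the other hand,
$$\sqrt{R(\hat A,\tilde P)}=\|\hat AT-A_P\|_F\le\|\hat A-A_P\|_F+\|A_P(I-T)\|_F\le\sqrt{R(\hat A,P)}+6\sqrt j.$$

In both cases $R(\hat A,P)\gtrsim ja$.

**Rescale.** For general $\varepsilon$ and $\kappa$, put $s=\varepsilon/\sqrt j$ and $t=\sqrt{(\kappa-1)/51}$. Apply the above to the menu of costs $c(s\,\cdot)$. Then multiply features by $s$ and responses by $st$. The distance becomes at most $\varepsilon$ and the condition number at most $\kappa$. The minimizers for $c$ are $t$ times the original minimizers for $c(s\,\cdot)$, and their regrets are multiplied by $s^2t^2$. ∎

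Euclidean transport of the responses produces no new estimators.

**Lemma 2.5 (Response transport).** *Let $|\cdot|$ be a norm on $\mathbb R^p$ and let $\omega,\rho\in(0,\infty)$. Consider DRO over the 2-Wasserstein ball of radius $\rho$ for the norm $(|x|^2+\omega^{-2}\|y\|^2)^{1/2}$. Each of its minimizers also minimizes $J_c$ for $c=(|\cdot|/\rho')^2$ and some $\rho'\in[0,\rho]$.*

*Proof.* Let $J(A,s)$ be the feature-only objective at radius $\sqrt s$. The best response displacement is parallel to the residual. The square root of the full objective is therefore
$$\max_{0\le s\le\rho^2}\ \sqrt{J(A,s)}+\omega\sqrt{\rho^2-s}.$$
The maximized function is continuous in each argument, convex in $A$, and concave in $s$ (mix couplings). Sion's theorem (1958) gives a maximin point $s_\star$. Every minimizer of the full objective then minimizes $J(\cdot,s_\star)$. ∎

Thus Theorem 2.1 with $N=1$ applies to NK's estimator at all radii and all response weights simultaneously.

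## 3 Matching Upper Bounds

For $\omega\in[0,1]$, let $\mathsf{DRO}^\omega_\rho$ minimize the worst-case risk over the laws of $(X+\Delta_X,Y+\omega\Delta_Y)$ with $\mathbb E\|(\Delta_X,\Delta_Y)\|^2\le\rho^2$. NK's estimator has $\omega=1$. The choice $\omega=0$ corresponds to the admissible cost $\|\delta\|^2/\rho^2$.

**Theorem 3.1 (Inflated radius).** *For all $\rho\ge\varepsilon$,*
$$R_\varepsilon(\mathsf{DRO}^\omega_\rho,\mathcal G(\kappa))\lesssim\kappa\rho^2+\big(\kappa\sqrt q+\omega\sqrt{\kappa m}\big)\frac{\varepsilon^3}{\rho}.$$

With $\omega=0$ and $\rho=q^{1/6}\varepsilon$, the bound is $q^{1/3}\kappa\varepsilon^2$. With $\omega=1$, optimizing $\rho$ replaces NK's factor $\sqrt q+\sqrt{m/\kappa}$ by its $2/3$ power. The proof in Appendix B.1 shows that the source regret of DRO is $O(\kappa\rho^2)$ in every dimension.

**Theorem 3.2 (Learned costs).** *Let $6\le\alpha\le q^{1/3}$. There is a list of $\exp(O(pq/\alpha^4))$ admissible costs, and a randomized selection rule, with worst-case expected robust regret $O(\alpha\kappa\varepsilon^2)$ on $\mathcal G(\kappa)$ for every $\kappa\ge1$.*

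The list, constructed in Appendix B.2, contains one Euclidean cost. Each of the others allows free transport along a subspace and forbids all other transport.

**Theorem 3.3 (Summary rates).** *For $\kappa\ge2$ and all $p,m,N\ge1$,*
$$\max\{1,\alpha(q,N)\}\ \lesssim\ \frac{R^\star_{\varepsilon,N}(\kappa)}{\kappa\varepsilon^2}\ \lesssim\ \max\Big\{1,\min\Big\{q^{1/3},\Big(\frac{pq}{\log N}\Big)^{1/4}\Big\}\Big\}.$$

*Proof.* If $\alpha(q,N)\ge C_0$, the lower bound is Theorem 2.1. Otherwise it follows from the minimax rate $\kappa\varepsilon^2$ (NK, Theorem 3.4), which extends to randomized estimators by convexity. For the upper bound, take $\alpha=\max\{6,(Cpq/\log N)^{1/4}\}$ with $C$ a large constant. Use Theorem 3.2 if $\alpha\le q^{1/3}$, and Theorem 3.1 otherwise. ∎

For example, let $p=m$ and learn a weighted $\ell_s$ norm with $O(\log q)$ bits per feature weight. Then DRO still loses a factor of order at least $(q/\log q)^{1/4}$.

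## 4 The Role of Quadratic Growth

Without condition (1), a single monotone family of convex costs attains the minimax rate.

**Proposition 4.1 (Adding a linear term).** *Let $c_M(\delta)=\|\delta\|^2/\varepsilon^2+M\|\delta\|$. There is a choice of $M<\infty$, depending only on $\varepsilon$ and the source, for which $\mathsf{DRO}_{c_M}$ has robust regret $O(\kappa\varepsilon^2)$ on $\mathcal G(\kappa)$.*

*Proof.* Let $g(A)=L(A,P_{\rm s})+\varepsilon^2\|A\|^2$ be the SNR objective, and let $v$ be a top right singular vector of $A$. Independently of the data, displace by $\pm tv$, with a random sign and total probability $1/c_M(tv)$. Letting $t\to\infty$ gives $J_{c_M}(A,P_{\rm s})\ge g(A)$.

Conversely, put $\xi=A^\top(AX-Y)$. For every $s>0$,
$$J_{c_M}(A,P_{\rm s})\le g(A)+2s/M+2\varepsilon\|\xi\mathbf 1\{\|\xi\|>s\}\|_{L^2}.$$
Thus $J_{c_M}\to g$ pointwise. Choose $M$ with $\min J_{c_M}\le\min g+\varepsilon^2$. Comparing with $A_P$ and using (2), every minimizer satisfies $R(\hat A,P_{\rm s})+\varepsilon^2\|\hat A\|^2\le6\kappa\varepsilon^2$. Now apply (3). ∎

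## 5 Concluding Remarks

Tuning the radius improves the exponent of DRO's suboptimality from $1/2$ to exactly $1/3$. Among admissible costs, closing the rest of the gap requires on the order of $q^2$ bits of dependence on the data.

Our lower bound does not cover location-dependent costs or general norms that mix features and responses. The bounds of Theorem 3.3 can differ when $p\gg m$ and $\log N\gg q^{2/3}$. We have not optimized constants, and the rule in Theorem 3.2 serves to prove tightness and is not computationally efficient.

## A Remaining Proofs for Section 2

### A.1 Gaussian Preliminaries

We use the following standard facts. Here $g,g'$ are independent standard Gaussian vectors and $G$ is a standard Gaussian $n\times j$ matrix.

- **(G1)** If a closed set has probability at least $1/2$, then $g$ is within distance $t$ of it with probability at least $1-e^{-t^2/2}$.
- **(G2)** For locally Lipschitz $f$, $\operatorname{Var}f(g)\le\mathbb E\|\nabla f(g)\|^2$.
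- **(G3)** $\mathbb E\|G\|\le\sqrt n+\sqrt j$, and $\mathbb P(\sigma_{\min}(G)<\sqrt n-\sqrt j-t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(G4)** If Gaussian vectors $\xi,\zeta$ have equal means and $\operatorname{Var}(\xi_i-\xi_k)\le\operatorname{Var}(\zeta_i-\zeta_k)$ for all $i,k$, then $\mathbb E\max_i\xi_i\le\mathbb E\max_i\zeta_i$ (Chatterjee, 2005).
- **(G5)** For convex $\phi$ and Lipschitz $f$, $\mathbb E\phi(f(g)-\mathbb Ef(g))\le\mathbb E\phi(\frac\pi2\langle\nabla f(g),g'\rangle)$ (Pisier, 1986).
- **(G6)** For a symmetric Borel set $\mathcal K$, $\mathbb P(g\in x+\mathcal K)\ge e^{-\|x\|^2/2}\,\mathbb P(g\in\mathcal K)$.

**Lemma A.1 (From a matrix to a vector).** *For any nonempty family of pairs $(x_i,\psi_i)\in\mathbb R^n\times\mathbb R$,*
$$\mathbb E\sup_i\big\{\|G^\top x_i\|-\sqrt j\|x_i\|+\psi_i\big\}\le\mathbb E\sup_i\big\{2\langle g,x_i\rangle+\psi_i\big\}.$$

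*Proof.* By separability and monotone convergence, it suffices to treat finite families. Let $h\sim\mathcal N(0,I_j)$ and $z\sim\mathcal N(0,1)$ be independent of $g$.

For unit vectors $s\in\mathbb R^j$, compare the processes $x^\top Gs$ and $\langle g,x\rangle+\|x\|\langle h,s\rangle$. The increment variance of the second exceeds that of the first by
$$(\|x\|-\|x'\|)^2+2(\|x\|\|x'\|-\langle x,x'\rangle)(1-\langle s,s'\rangle)\ge0.$$
By (G4) and $\mathbb E\|h\|\le\sqrt j$, the left side of the claim is at most
$$\mathbb E\max_i\big\{\langle g,x_i\rangle+(\|h\|-\mathbb E\|h\|)\|x_i\|+\psi_i\big\}.$$
By (G5), replacing $\|h\|-\mathbb E\|h\|$ with $\frac\pi2z$ can only increase this. The resulting process has increment variances at most $(1+\pi^2/4)\|x_i-x_k\|^2\le4\|x_i-x_k\|^2$. Apply (G4) again. ∎

For $r\sim\mathcal N(0,\Sigma)$, define the *robustness premium*
$$h_c(A,\Sigma)=\sup_{\Delta\text{ feasible}}\mathbb E\big[2\langle r,A\Delta\rangle+\|A\Delta\|^2\big].$$
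If $A$ has residual covariance $\Sigma$ under a centered Gaussian law $Q$, then $J_c(A,Q)=\operatorname{tr}\Sigma+h_c(A,\Sigma)$.

**Lemma A.2 (Premium properties).**

1. *$h_c(A,\Sigma)$ is nondecreasing in $\Sigma$ in the Loewner order.*
2. *$h_c(tA,s^2\Sigma)\le ts\,h_c(A,\Sigma)$ for $0<t\le s$.*
3. *$\mathbb E\|A\Delta\|^2\le h_c(A,\Sigma)$ for every feasible $\Delta$.*

*Proof.* For part 1, add an independent centered Gaussian to $r$. For part 2, use $t^2\le ts$. For part 3, take a copy of $\Delta$ independent of $r$. ∎

### A.2 Random Rows Are Cheap (Proof of Lemma 2.2)

Write $A=A_c$, $\Sigma=\Sigma_c$, $D=A-B$, $h=h_c(A,\Sigma)$, and $r\sim\mathcal N(0,\Sigma)$. The hypothesis says that $\|D\|_F^2+h\le b$.

**Step 1: The residual covariance satisfies $\Sigma\preceq2I$.** Let $u$ be a top unit eigenvector of $\Sigma$. Put $\Pi=I-uu^\top$ and
$$J_\perp=\sup_{\Delta\text{ feasible}}\mathbb E\|\Pi(r+A\Delta)\|^2.$$
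The response covariance under $P_0$ is $2I$, so $J_c(\Pi A,P_0)=J_\perp+2$.

Since $u^\top r$ is independent of $\Pi r$, any coupling of $(\Pi r,\Delta)$ can be extended so that $u^\top r$ is independent of the pair. This gives $J_c(A,P_0)\ge J_\perp+\|\Sigma\|$. Optimality of $A$ yields $\|\Sigma\|\le2$.

**Step 2: A dual potential.** Replace the budget $1$ in the definition of $h$ by $s\ge0$. The resulting function of $s$ is nonnegative, nondecreasing, concave, and finite at $1$. It therefore has a supergradient $\eta\ge0$ at $1$. Define
$$\Psi(x)=\sup_{\delta:\,c(\delta)<\infty}\big\{2\langle x,A\delta\rangle+\|A\delta\|^2-\eta c(\delta)\big\}\ge0.$$
This supremum may be restricted to a countable set containing $0$. Apply the supergradient inequality to maximizers over finite subsets and use monotone convergence. This gives $\mathbb E\Psi(r)\le h-\eta$. Weak duality gives the reverse inequality, so
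$$h=\eta+\mathbb E\Psi(r).$$
The convex function $\Psi$ is thus finite almost everywhere, and hence everywhere. Substituting $\delta=\lambda\delta'$ and using (1) gives
$$\Psi(\lambda x)\le\lambda^2\Psi(x)\qquad(\lambda\ge1).\tag{7}$$

To bound the gradient, take feasible $\Delta_k$ whose objective values tend to $h$, all coupled with the same $r$. The gaps
$$e_k=\Psi(r)-2\langle r,A\Delta_k\rangle-\|A\Delta_k\|^2+\eta c(\Delta_k)\ge0$$
tend to zero in mean, and so almost surely along a subsequence. For all $x$,
$$\Psi(x)\ge\Psi(r)+2\langle x-r,A\Delta_k\rangle-e_k.$$
Since $\Psi$ is almost surely differentiable at $r$, it follows that $2A\Delta_k\to\nabla\Psi(r)$ along that subsequence. Fatou's lemma, Lemma A.2(3), and (G2) now give
$$\mathbb E\Psi(r)\le b,\qquad\mathbb E\|\nabla\Psi(r)\|^2\le4b,\qquad\operatorname{Var}\Psi(r)\le8b.$$
Using $b\le\Lambda/4$ and $(x-\Lambda/4)_+\le x^2/\Lambda$, we obtain
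$$\mathbb E(\Psi(r)-\Lambda/2)_+\le8/K.\tag{8}$$

**Step 3: One random direction.** Let $r'$ be an independent copy of $r$. We claim that
$$\mathbb E\sup_{0\le t\le1}\big\{\Psi(r+tr')-\Psi(r)-(\Lambda-b)t^2\big\}\lesssim1/K.\tag{9}$$
Put $r_\theta=r\cos\theta+r'\sin\theta$ and $\varphi(\theta)=\Psi(r_\theta)$. The process $\varphi$ is stationary and periodic, with Lipschitz paths. The derivative of $r_\theta$ is an independent copy of $r_\theta$, so
$$\mathbb E\varphi'(\theta)^2=\mathbb E\|\Sigma^{1/2}\nabla\Psi(r)\|^2\le8b.$$
Let $M=\sup_{0<\theta\le\pi/4}\theta^{-1}\int_0^\theta|\varphi'|$. By stationarity, $\mathbb EM^2$ is unchanged if we average over the starting angle. The $L^2$ Hardy–Littlewood maximal inequality on the circle then gives $\mathbb EM^2\lesssim b$.

For $t\in[0,1]$, take $\theta=\arctan t\le t$. By (7),
$$\Psi(r+tr')\le(1+t^2)\varphi(\theta)\le(1+t^2)\Psi(r)+2tM.$$
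The expression in braces in (9) is therefore at most
$$2tM-\Lambda t^2/4+(\Psi(r)-\Lambda/2)_+\le4M^2/\Lambda+(\Psi(r)-\Lambda/2)_+.$$
Together with (8), this proves (9).

**Step 4: Many random directions.** Set $W=G^\top\Sigma^{1/2}A/(2\sqrt\Lambda)$ and $\tau=j/(2b)$. For $t\ge0$, define
$$\Phi(x,t)=\sup_{\delta:\,c(\delta)<\infty}\big\{2\langle x,A\delta\rangle+t\|G^\top\Sigma^{1/2}A\delta\|+(1-\tau)\|A\delta\|^2-\eta c(\delta)\big\}.$$
This function is nonnegative and jointly convex, with $\Phi(x,0)\le\Psi(x)$. As in (7), $\Phi(\lambda x,\lambda t)\le\lambda^2\Phi(x,t)$ for $\lambda\ge1$.

We have $\|W\delta\|^2=\sup_{t\ge0}\{t\|G^\top\Sigma^{1/2}A\delta\|-\Lambda t^2\}$. Add the nonnegative terms $\eta(1-\mathbb Ec(\Delta))$ and $\tau(b-\mathbb E\|A\Delta\|^2)$ to the objective defining $f_c(W)$. Since $v_c=\operatorname{tr}\Sigma+\eta+\mathbb E\Psi(r)$, this gives
$$f_c(W)\le\frac j2+\mathbb E_r\sup_{t\ge0}\big\{\Phi(r,t)-\Psi(r)-\Lambda t^2\big\}.\tag{10}$$

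By Step 1, $t\sqrt j\,\|\Sigma^{1/2}A\delta\|\le\tau\|A\delta\|^2+bt^2$. Apply Lemma A.1 to the vectors $t\Sigma^{1/2}A\delta$, indexed by $(t,\delta)$. It bounds an expected supremum involving $\Phi(x,t)$ by the same expression with $\Psi(x+tr')+bt^2$ in its place. In particular,
$$\mathbb E_G\Phi(0,1)\le\mathbb E\Psi(r')+b\le2b.$$
Next apply the lemma conditionally on $r$, with the extra pair $(0,0)$ in the family to account for a positive part. By (9),
$$Z(G):=\mathbb E_r\Big(\sup_{0\le t\le1}\{\Phi(r,t)-\Psi(r)-\Lambda t^2\}\Big)_+\quad\text{satisfies}\quad\mathbb EZ\lesssim1/K.$$

By Markov's inequality, $\Phi(0,1)\le\Lambda/4$ with probability at least $1-8/K$. On this event, for $t\ge1$,
$$\Phi(r,t)\le\tfrac12\Phi(2r,0)+\tfrac12\Phi(0,2t)\le2\Psi(r)+\Lambda t^2/2.$$
The range $t\ge1$ in (10) then contributes at most $\mathbb E(\Psi(r)-\Lambda/2)_+$. By (8), on the same event,
$$f_c(W)\le j/2+Z(G)+8/K.$$

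**Step 5: Concentration.** Since $\Sigma=I+DD^\top\preceq2I$,
$$\|\Sigma^{1/2}A-B\|_F\le\|\Sigma^{1/2}D\|_F+\|\Sigma^{1/2}-I\|_F\le(1+\sqrt2)\sqrt b.$$
Hence $\mathbb E\|W-U\|_F^2\le3j/(2K)$. For a sufficiently large absolute constant $K$, Markov's inequality and Step 4 show that the set
$$\{G:\ f_c(W(G))\le j,\ \|W(G)-U(G)\|_F\le\sqrt j\}$$
has probability at least $1/2$. It is closed because $f_c$ is lower semicontinuous.

By (G1), with probability at least $1-e^{-2j\Lambda}$ this set contains some $G'$ with $\|G-G'\|_F\le2\sqrt{j\Lambda}$. Then $\|U(G)-U(G')\|_F\le\sqrt j$, so $W(G')$ satisfies (4). ∎

### A.3 Value Comparison (Proof of Lemma 2.3)

**Lower bound.** Write $Y_{\rm b}=BX+E$ for the base response. We first show that for each $\gamma>0$ there is a feasible $\Delta$ with
$$\min_{A'}\mathbb E\|A'(X+\Delta)-Y_{\rm b}\|^2\ge v_c-\gamma.$$
The attainable second moments of $(X+\Delta,Y_{\rm b})$ form a convex set. Take a dense sequence in it, starting with the unperturbed moment. The worst-case risks over the convex hulls of its initial segments are continuous and increase to $J_c(\cdot,P_0)$. They dominate the coercive function $L(\cdot,P_0)$, so their minima converge to $v_c$. Sion's theorem on a sufficiently large hull gives $\Delta$.

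Let $\xi,E_0\in\mathbb R^j$ be independent standard Gaussians, independent of $(X,E,\Delta)$. Put $\tilde X=(I-VV^\top)X+VS\xi$. The features $\tilde X$ and responses $(5\xi+5E_0,\,B\tilde X+E)$ have joint law $\tilde P$. Displace these features by $\Delta$.

The first residual block is
$$A_0\big((I-VV^\top)X+\Delta\big)+(A_0VS-5I)\xi-5E_0.$$
By independence, its mean square is at least $\|A_0VS-5I\|_F^2+25j$.

Let $A_1$ denote the remaining rows of $A$, and put $\zeta=S\xi-V^\top X\in\mathbb R^j$. The second block is
$$A_1(X+\Delta)+(A_1-B)V\zeta-Y_{\rm b}.$$
This is a residual of $Y_{\rm b}$ regressed on $X+\Delta$ and $j$ additional scalar variables. After orthonormalization, each additional variable $z$ reduces the minimum risk by $\|\mathbb E[Y_{\rm b}z]\|^2\le2$. The second block therefore has mean square at least $v_c-\gamma-2j$. Adding the two blocks and letting $\gamma\to0$ proves (5).

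**Upper bound.** Use the predictor with row blocks $W/4$ and $A_c$. Since $UT=20V^\top$, its source residuals are
$$r_0=\tfrac14(W-U)TX-5E_0,\qquad r_1=(A_c-B)TX-E.$$
We have $\mathbb E\|r_0\|^2\le(25+\frac14)j$, and $r_1$ has covariance at most $\Sigma_c$. By Cauchy–Schwarz,
$$\|r_0+W\Delta/4\|^2\le\tfrac{16}{15}\|r_0\|^2+\|W\Delta\|^2.$$
Adding an independent centered Gaussian to $r_1$ raises its covariance to $\Sigma_c$ and cannot decrease the risk. The worst-case risk is thus at most
$$\tfrac{16}{15}\big(25+\tfrac14\big)j+v_c+f_c(W)\le v_c+28j.\qquad∎$$

### A.4 A Large Value Forces Bias (Proof of Lemma 2.4)

Let $r=\hat ATX-Y$ have covariance $\Sigma$, and put $h=h_c(\hat A,\Sigma)$. The noise covariance $\Sigma_E=\operatorname{diag}(25I_j,I_n)$ satisfies $\Sigma_E\preceq\Sigma$. The whitened signal $(V^\top X,BTX)$ has covariance of norm at most $\|VV^\top+T^2\|\le3/2$. Hence the response covariance satisfies $\Sigma_Y\preceq\frac52\Sigma_E\preceq\frac52\Sigma$.

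For $\tau\in(0,1)$, the predictor $(1-\tau)\hat A$ has residual $(1-\tau)r-\tau Y$. Its covariance is at most $(1-\tau)\Sigma+\tau\Sigma_Y\preceq(1+3\tau/2)\Sigma$. By Lemma A.2, its premium is at most
$$(1-\tau)\sqrt{1+3\tau/2}\;h\le(1-\tau/4)h.$$
Its risk is $\mathbb E\|r-\tau\hat ATX\|^2$. Using optimality of $\hat A$ and letting $\tau\to0$ gives
$$h\le-8\langle r,\hat ATX\rangle_{L^2}\le8\|A_P\|_F\sqrt{\tilde R}-8\tilde R,$$
where $\tilde R=R(\hat A,\tilde P)=\|\hat AT-A_P\|_F^2$. The claim follows from $J_c(\hat A,\tilde P)=n+25j+\tilde R+h$ and $\|A_P\|_F^2\le n+25j$. ∎

## B Remaining Proofs for Section 3

Throughout, $P\in\mathcal G(\kappa)$, $\lambda=\lambda_{\min}(\Sigma_X^P)$, and $(X,Y)\sim P_{\rm s}\in\mathcal B_\varepsilon(P)$.

### B.1 Inflated Radius (Proof of Theorem 3.1)

**Lemma B.1 (Source error and coefficient norm).** *Let $\rho\ge\varepsilon$, $\hat A=\mathsf{DRO}^\omega_\rho[P_{\rm s}]$, and $D=\hat A-A_P$. Then*
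$$\|DX\|_{L^2}\le6\sqrt\kappa\,\rho,\qquad\|\hat A\|^2\le7\kappa+2\gamma/\rho,\qquad\text{where }\gamma=\sqrt\lambda\,\big(\kappa\sqrt q+\omega\sqrt{\kappa m}\big).$$

*Proof.* Put $e=A_PX-Y$.

**Source error.** The attainable second moments of $(X,Y,\Delta)$ are the positive semidefinite matrices with the given data block and a displacement block of trace at most $\rho^2$. This set is compact and convex, so Sion's theorem gives a saddle point $(\hat A,\Delta)$.

Let $X'=X+\Delta_X$ and $u=\hat AX'-Y-\omega\Delta_Y$. Then $\hat A$ minimizes risk under the displaced law, which is within $2\rho$ of $P$. The normal equations and (2) give
$$\mathbb E[uX'^\top]=0,\qquad\|DX'\|_{L^2}^2\le16\kappa\rho^2.$$
If $\hat A=0$, then $\|D\Delta_X\|_{L^2}\le\sqrt\kappa\rho$ and the first claim follows. Assume that $\hat A\ne0$.

The displacement globally maximizes a quadratic over a ball. Restrict its coordinates to a nonzero finite-dimensional subspace of $L^2$ containing the coordinates of $(X,Y,\Delta)$. The trust-region optimality conditions (Moré and Sorensen, 1983) give a multiplier $\eta\ge\omega^2+\|\hat A\|^2$ with
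$$\Delta_X=\hat A^\top u/\eta,\qquad\Delta_Y=-\omega u/\eta.$$
In particular $\mathbb E[\Delta_XX'^\top]=0$, so $\|DX\|_{L^2}^2=\|DX'\|_{L^2}^2+\|D\Delta_X\|_{L^2}^2$.

Let $\Theta=\hat A\hat A^\top/(\eta-\omega^2)$, so that $0\preceq\Theta\preceq I$. From $e=(1-\omega^2/\eta)u-DX'-A_P\Delta_X$ we get
$$\Theta e=D\Delta_X+(I-\Theta)A_P\Delta_X-\Theta DX'.$$
Take the inner product with $DX=DX'-D\Delta_X$ and discard $\langle\Theta DX',DX'\rangle_{L^2}\ge0$. This gives
$$\|D\Delta_X\|_{L^2}^2\le|\langle e,\Theta DX\rangle_{L^2}|+\sqrt\kappa\,\rho\,\|D\Delta_X\|_{L^2}.$$
The projection of $e$ onto linear functions of $X$ has norm $\sqrt{R(A_P,P_{\rm s})}\le2\sqrt\kappa\,\varepsilon$. Therefore
$$\|DX\|_{L^2}^2\le16\kappa\rho^2+3\sqrt\kappa\,\rho\,\|DX\|_{L^2},$$
which implies the first claim.

**Coefficient norm.** An independent symmetric displacement along a top singular vector shows that the objective at $\hat A$ is at least $L(\hat A,P_{\rm s})+\rho^2\|\hat A\|^2$.

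Let $M=(A_P\ \ {-\omega I})$, so that $\|M\|^2\le\kappa$. The objective at $A_P$ is at most
$$L(A_P,P_{\rm s})+2\rho\|M^\top e\|_{L^2}+\kappa\rho^2.$$
Since $\|\Sigma_E^P\|\le\kappa\lambda$, we have $\operatorname{tr}(MM^\top\Sigma_E^P)\le\kappa\lambda(\kappa q+\omega^2m)\le\gamma^2$. Coupling $P_{\rm s}$ with $P$ then gives $\|M^\top e\|_{L^2}\le\gamma+\kappa\varepsilon$. Comparing the two objective values and using (2) proves the second claim. ∎

*Proof of Theorem 3.1.* By (3) and Lemma B.1, the target regret is $O(\kappa\rho^2+\varepsilon^2\|D\|^2)$.

If $\sqrt\lambda\ge2\varepsilon$, the source feature second moment is at least $\varepsilon^2I$. Then $\varepsilon\|D\|\le\|DX\|_{L^2}\le6\sqrt\kappa\rho$.

Otherwise $\gamma\le2\varepsilon(\kappa\sqrt q+\omega\sqrt{\kappa m})$, and the bound on $\|\hat A\|$ completes the proof. ∎

### B.2 Learned Costs (Proof of Theorem 3.2)

By rescaling, assume that $\varepsilon=1$. Let $j=\lceil q/\alpha^3\rceil$, so that $j\le2q/\alpha^3$ and $\alpha j\le p$.

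**Lemma B.2 (Codebook).** *For each $1\le k\le2j$, there is a set of $\exp(O(pj/\alpha))$ matrices in $\mathbb R^{p\times k}$ with the following property. For every $H$ with $\|H\|_F\le3$ and every orthogonal projection $\Pi$ of rank at most $j$, some member $S$ satisfies*
$$\|S-H\|\le\tfrac14\sqrt{\alpha/j},\qquad\|\Pi(S-H)\|\le\tfrac1{4\sqrt j}.\tag{11}$$

*Proof.* Let $S$ have independent $\mathcal N(0,\sigma^2)$ entries, with $\sigma=\frac1{100}\sqrt{\alpha/(jp)}$. By (G3),
$$\mathbb E\|S\|\le\tfrac2{100}\sqrt{\alpha/j},\qquad\mathbb E\|\Pi S\|\le\tfrac3{100\sqrt j}.$$
For $H=0$, Markov's inequality shows that (11) holds with half the stated tolerances with probability at least $1/2$. By (G6), for general $H$ this probability is at least $\beta=\frac12e^{-9/(2\sigma^2)}$.

The pairs $(H,\Pi)$ have a $1/(16p)$-net in operator norm of size $\exp(O(p^3))$. By a union bound, some collection of $O(p^3/\beta)$ independent draws serves every net point with half tolerances. The triangle inequality then gives (11) for all pairs. The polynomial factor is absorbed because $pj/\alpha\ge p^{2/3}$. ∎

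**The list.** Include the Euclidean cost $\|\delta\|^2/\alpha$ and the cost that forbids all transport. For each codeword $S$, include the cost equal to $0$ on $\operatorname{range}(S)$ and $\infty$ elsewhere. DRO with this cost minimizes source risk subject to $AS=0$. All these costs are admissible, and there are $\exp(O(pq/\alpha^4))$ of them. Let $A_1,A_2,\dots$ be their outputs at $P_{\rm s}$.

**Lemma B.3 (One output for each displacement).** *For every $\Omega\succeq0$ with $\operatorname{tr}\Omega\le1$, some $i$ satisfies*
$$R(A_i,P_{\rm s})+\|A_i\Omega^{1/2}\|_F^2\lesssim\alpha\kappa.$$

*Proof.* Let $\Sigma=\mathbb E[XX^\top]$. Suppose first that $\Sigma$ has at least $j$ eigenvalues below $1/j$. Projecting an optimal coupling of $P$ and $P_{\rm s}$ onto $j$ corresponding eigenvectors gives $\sqrt{j\lambda}\le2$. Thus $\sqrt{\lambda q}\le2\alpha^{3/2}$. Lemma B.1 with $\omega=0$ and $\rho=\sqrt\alpha$ shows that the Euclidean cost works.

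Otherwise, let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalues below $1/j$. Its rank is less than $j$. Put $\Gamma=\Sigma+\Omega+I/j$, and write $\|x\|_\Gamma^2=x^\top\Gamma x$ and $\|x\|_\Sigma^2=x^\top\Sigma x$.

**Identify the vulnerable directions.** Let the columns of $O\in\mathbb R^{p\times k}$ be orthonormal eigenvectors of $\Gamma^{-1/2}\Sigma\Gamma^{-1/2}$ for all its eigenvalues below $1/\alpha$. Let $\Xi$ be the diagonal matrix of these eigenvalues. With $F=\Gamma^{-1/2}O$ and $H=\Gamma^{1/2}O$,
$$F^\top H=F^\top\Gamma F=I,\qquad F^\top\Sigma F=\Xi\preceq I/\alpha,\qquad\Gamma\preceq\alpha\Sigma+HH^\top.$$
If $x$ is orthogonal to $\operatorname{range}(\Pi)$ and to the top $j$ eigenvectors of $\Omega$, then $\|x\|_\Gamma^2\le3\|x\|_\Sigma^2$. No such nonzero $x$ lies in $\operatorname{range}(F)$, so $k\le2j$.

Moreover, $\Sigma F=H\Xi$ gives $H(I-\Xi)=\Omega F+F/j$. We have $\|\Omega F\|_F\le\|\Omega^{1/2}\|_F\|\Omega^{1/2}F\|\le1$ and $\|F\|\le\sqrt j$. Hence
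$$\|H\|_F\le\tfrac65(1+\sqrt2)\le3.$$

**Choose a codeword.** Take $S$ satisfying (11). If $k=0$, take the empty matrix, which corresponds to the cost forbidding transport. For every $x$, splitting $x=(I-\Pi)x+\Pi x$ gives
$$\|(S-H)^\top x\|\le\tfrac14\sqrt\alpha\,\|x\|_\Sigma+\tfrac14\|x\|_\Gamma.\tag{12}$$
Combining (12) with $\|x\|_\Gamma\le\sqrt\alpha\|x\|_\Sigma+\|H^\top x\|$ yields
$$\|x\|_\Gamma\le2\sqrt\alpha\,\|x\|_\Sigma\qquad\text{whenever }S^\top x=0.\tag{13}$$
Applying (12) on $\operatorname{range}(F)$ gives $\|F^\top S-I\|\le1/2$. Also, $\|S\|_F\le3+\sqrt{\alpha/8}\le2\sqrt\alpha$.

**Bound its output.** The matrix
$$A'=A_P-A_PS(F^\top S)^{-1}F^\top$$
satisfies $A'S=0$ and
$$\|(A'-A_P)\Sigma^{1/2}\|_F\le4\sqrt\kappa,\qquad\|(A'-A_P)\Gamma^{1/2}\|_F\le4\sqrt{\alpha\kappa}.$$
By (2), $R(A',P_{\rm s})\le36\kappa$. The output $A_i$ for $S$ minimizes source risk over the subspace $\{A:AS=0\}$. By the Pythagorean identity,
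$$R(A_i,P_{\rm s})+\|(A_i-A')\Sigma^{1/2}\|_F^2\le36\kappa.$$
Applying (13) to the rows of $A_i-A'$ gives $\|(A_i-A')\Gamma^{1/2}\|_F\le12\sqrt{\alpha\kappa}$. Since $\Omega\preceq\Gamma$, we conclude that $\|A_i\Omega^{1/2}\|_F\le\sqrt\kappa+16\sqrt{\alpha\kappa}$. ∎

*Proof of Theorem 3.2.* Draw $i$ from a distribution $\mu$ that minimizes
$$\mathbb E_\mu R(A_i,P_{\rm s})+\big\|\mathbb E_\mu A_i^\top A_i\big\|=\max_{\Omega\succeq0,\ \operatorname{tr}\Omega\le1}\mathbb E_\mu\big[R(A_i,P_{\rm s})+\|A_i\Omega^{1/2}\|_F^2\big].$$
This rule uses only the source. The expression being maximized is affine in each of $\mu$ and $\Omega$. By the minimax theorem and Lemma B.3, the minimum is $O(\alpha\kappa)$. Averaging (3) over $\mu$ gives $\mathbb E_\mu R(A_i,P_{\rm t})\lesssim\alpha\kappa$. ∎
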